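# Reinforcement Learning When Only the Dynamics Are Symmetric

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for kernel-based reinforcement learning (RL) with a known symmetry group $G$ assume that $G$ preserves both the transitions and the reward. We ask how much of the gain survives when the reward is arbitrary. For linear models with bounded transition densities, we show that the minimax regret over $T$ episodes is $\tilde\Theta\big((T\sum_\rho m_\rho^2)^{1/2}\big)$ at fixed horizon and norm bound, where $m_\rho$ is the multiplicity of the irreducible representation $\rho$ in the feature space. If the $d$ features form copies of the regular representation, the regret is of order $d\sqrt T$ without symmetry, $d\sqrt{T/|G|}$ with symmetric dynamics, and $d\sqrt T/|G|$ when the reward is symmetric too. For Matérn kernels the answer is different: uniformly over finite orthogonal groups, the information gain of the invariant kernel controls the regret for every reward.

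## 1 INTRODUCTION

Symmetry is among the most reliable kinds of prior knowledge in RL. Cioba et al. (2026) quantify its value under kernel function approximation. If a finite group $G$ preserves the rewards and the transitions, the optimal value functions are invariant, so value iteration can use the invariant kernel $k_G$. They report that the regret bound improves by a factor $|G|$.

The two invariances have different origins. Transitions inherit their symmetry from physics, while the reward describes a task. A car handles identically in every heading, but its parking space faces one way. Identical robots obey exchangeable dynamics, but each has its own job. In such problems the value functions are not invariant, and neither a quotient MDP nor $k_G$ can represent them.

*How much of the benefit of a known symmetry is due to the dynamics alone?* An observed transition $(z,s')$ still yields the transitions $(gz,gs')$ for all $g\in G$. However, these copies all come from one random draw, so it is unclear what they are worth.

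**Contributions:**

1. For every kernel compatible with $G$, we prove a regret bound that holds for arbitrary rewards (Theorem 1). It contains one information gain for each irreducible representation, and no covering number.
2. For linear features we prove a matching lower bound, for every group and representation outside one degenerate case, and for rewards invariant under any subgroup (Theorem 2). Symmetric dynamics alone can improve the minimax regret by a factor of order $\sqrt{|G|}$, and never by more.
3. For Matérn kernels we obtain regret $\tilde O(\sqrt{T\Gamma_{k_G}(T)})$ for arbitrary rewards, with constants independent of $G$ (Theorem 3). In the worst case, invariance of the reward brings essentially no further improvement.

## 2 RELATED WORK

**Regret Bounds in RL.** The optimal dependence on the dimension in linear MDPs is $d\sqrt T$ (Zanette et al., 2020; He et al., 2023). For kernels, the bound of Yang et al. (2020), on which Cioba et al. (2026) build, includes the covering number of a class of optimistic value functions; Vakili (2024) discusses this obstacle. Maran et al. (2024) use local polynomials for smooth MDPs. Hu and Simchi-Levi (2026) determine the minimax exponent for Sobolev kernels on a cube, without symmetry.

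**Invariant and Equivariant Kernel Methods.** Brown et al. (2024) study bandits with invariant kernels, and Dorn et al. (2026) study bandits on quotient manifolds. Our matrix-valued kernels go back to Reisert and Burkhardt (2007). The block structure of equivariant transition operators is well known (Salova et al., 2019; Ordoñez-Apraez et al., 2023). Multiplicities also govern equivariant linear regression (Elesedy and Zaidi, 2021) and noiseless system identification (Tahmasebi and Weber, 2026), and arXiv:2612.46728 bounds the prediction error of equivariant Koopman regression. These works on equivariant models do not address exploration or regret.

**RL with Symmetry.** The guarantees of Cioba et al. (2026) and Mazouz et al. (2026) require invariant rewards. Sonmez et al. (2024) propose using symmetric dynamics with asymmetric rewards, and show experimentally that this yields more accurate models. Asadi et al. (2019) pool tabular state-action pairs whose transition laws agree up to relabeling. To our knowledge, no earlier regret bound for linear or kernel MDPs gains from a symmetry when the reward is arbitrary.

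## 3 PRELIMINARIES AND PROBLEM FORMULATION

### 3.1 Episodic Markov Decision Processes

The state space $\mathcal S$ is a standard Borel space with a known probability measure $\omega$, and $\|f\|$ denotes the $L^2(\omega)$ norm. The action set $\mathcal A$ is finite, and its size enters none of our bounds. Put $\mathcal Z=\mathcal S\times\mathcal A$.

Episodes have $H$ steps. As in Vakili (2024), the rewards $r_h:\mathcal Z\to[0,1]$ are known and the transitions $P_h$ are unknown. We write $P_hf(z)=\int f(s')P_h(ds'|z)$ and use the usual value functions $V_h^\pi,Q_h^\pi,V_h^\star,Q_h^\star$. The initial states $s_1^t$ may be chosen adaptively. The regret is

$$\mathcal R(T)=\sum_{t=1}^T\big(V_1^\star(s_1^t)-V_1^{\pi^t}(s_1^t)\big).$$

### 3.2 Symmetries and Kernels

A known finite group $G$ acts on $\mathcal S$ and $\mathcal A$ and preserves $\omega$. We write $\mathbb E_g$ for the average over $G$. Let $k$ be a measurable kernel on $\mathcal Z$ with separable RKHS $\mathcal H_k$, such that $k(z,z)\le1$ and $k(gz,gz')=k(z,z')$. The invariant kernel is $k_G(z,z')=\mathbb E_g\,k(z,gz')$.

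The group acts unitarily on the complexification of $\mathcal H_k$ by $F\mapsto F\circ g^{-1}$. For an irreducible unitary representation $\rho$ of $G$, let $d_\rho$ be its dimension and $m_\rho\le\infty$ its multiplicity in this action.

### 3.3 Main Technical Assumptions

**Assumption 1 (Dynamics).** Each $P_h$ has a jointly measurable density $p_h$ with respect to $\omega$. For a known $B$ and all $g,s',z$,

$$p_h(gs'|gz)=p_h(s'|z),\qquad \|p_h(s'|\cdot)\|_{\mathcal H_k}\le B.$$

It follows that $p_h\le B$ and $B\ge1$. Cioba et al. (2026) place $p_h(s'|\cdot)$ in the subspace $\mathcal H_{k_G}$. Together with equivariance, that forces every next-state law to be $G$-invariant, which Assumption 1 does not require.

**Assumption 2 (Reward).** The rewards are invariant under a subgroup $K\le G$.

The case $K=G$ is the fully symmetric setting. The case $K=\{e\}$ places no restriction on the rewards.

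### 3.4 The Algorithm

A *predictor* for step $h$ is started at the beginning of some episode with a bounded $K$-invariant target $f:\mathcal S\to\mathbb R$ determined by the past. It reads only the step-$h$ transitions $(z_1,s_1'),(z_2,s_2'),\dots$ that occur afterwards. After $n\ge0$ of them, it outputs $K$-invariant functions $\hat P_n$ and $b_n\ge0$ on $\mathcal Z$.

Fix $\delta\in(0,1)$. We say that the predictor has *cost* $C$ if:

- **(P1)** Conditionally on the past, with probability at least $1-\delta/(2HT)$, we have $|\hat P_n-P_hf|\le b_n$ on $\mathcal Z$ for all $n$.
- **(P2)** Every run of at most $T$ transitions satisfies $\sum_n b_{n-1}(z_n)^2\le C\|f\|^2$.

Let $\ell(j)$ be the largest power of two dividing $j$, and put $J(t)=\{j\ge1:j\le t<j+\ell(j)\}$. The intervals $(j-\ell(j),j]$ for $j\in J(t)$ partition $(0,t]$, following the binary expansion of $t$.

**Algorithm 1 (Optimistic value iteration on increments).** Set $Q_h^0=V_h^0=H-h+1$ and $V_{H+1}^t=0$. For $t=1,\dots,T$:

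1. For $h=H,\dots,1$, start a step-$h$ predictor with target $\Delta_{h+1}^t=V_{h+1}^{t-\ell(t)}-V_{h+1}^t$. Let $(\hat P_h^{j,t},b_h^{j,t})$ be the current output of the step-$h$ predictor started in episode $j$, and set
$$\bar Q_h^t=r_h+H-h-\sum_{j\in J(t)}\big(\hat P_h^{j,t}-b_h^{j,t}\big),$$
$$Q_h^t=\min\{Q_h^{t-1},\bar Q_h^t\}^+,\qquad V_h^t(s)=\max_aQ_h^t(s,a).$$
2. Act greedily with respect to $Q^t$, and pass each transition to the predictors of its step.

Monotone optimistic values are standard (Azar et al., 2017), as is estimating differences of value functions (Sidford et al., 2018). Dyadic blocking is the Rademacher–Menshov device, and arXiv:2612.20059 applies it to tabular value iteration. Here these ideas ensure that each regression target is fixed before its data arrive. We therefore never need to cover the class of non-invariant value functions.

## 4 THEORETICAL ANALYSIS

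### 4.1 Information Gain of a Representation

Define a $d_\rho\times d_\rho$ matrix-valued kernel and its maximum information gain by

$$k_\rho(z,z')=\mathbb E_g\big[k(z,gz')\rho(g)\big],\qquad \Gamma_\rho=\sup_{z_1,\dots,z_T}\log\det\big(I+[k_\rho(z_i,z_j)]_{i,j=1}^T\big).$$

The trivial representation gives $k_G$ and its usual information gain $\Gamma_{k_G}(T)$. Appendix C shows that $\Gamma_\rho\le m_\rho\log(1+T)$.

Let $\widehat G_K$ be the set of $\rho$ that have $m_\rho>0$ and a nonzero $K$-fixed vector.

### 4.2 From Prediction to Regret

**Proposition 1.** *Under Assumption 2, with predictors of cost $C$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$\mathcal R(T)\le2H^2\log_2(2T)\sqrt{CT}+3\sqrt{H^3T\log(2/\delta)}.$$

The proof is in Appendix B.

### 4.3 Regret Bounds and Discussion

**Theorem 1 (General kernels).** *Let Assumptions 1 and 2 hold, and put $L=\log(4|\widehat G_K|HT/\delta)$. With the predictor of Appendix C, with probability at least $1-\delta$,*

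$$\mathcal R(T)\le16BH^2\log_2(2T)\Big(LT\sum_{\rho\in\widehat G_K}\Gamma_\rho(1+\Gamma_\rho)\Big)^{1/2}+3\sqrt{H^3T\log(2/\delta)}.$$

For $K=G$ only the trivial representation remains, and the bound is $\tilde O(BH^2\Gamma_{k_G}(T)\sqrt T)$. For known rewards, this removes the covering number from the bound of Cioba et al. (2026).

**Linear Features.** Fix an orthogonal representation $U$ of $G$ on $\mathbb R^d$, and let $m_\rho$ now denote the multiplicities in its complexification. We assume that $U$ contains the trivial representation, which is necessary for densities to integrate to one. Consider the kernels $k(z,z')=\phi(z)^\top\phi(z')$ with $\phi(gz)=U(g)\phi(z)$ and $|\phi|\le1$. Put

$$D_K=\sum_{\rho\in\widehat G_K}m_\rho^2.$$

Each choice of the known data $(\mathcal S,\mathcal A,\omega,\phi,r)$ has a minimax expected regret over the transitions allowed by Assumption 1. Let $\mathfrak R_K(T)$ be its supremum over all choices with $K$-invariant $r$.

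**Theorem 2 (Minimax regret).** *Suppose $D_K\ge2$, $H\ge2$, $B\ge2$ and $T\ge d^2$. Then, for an absolute constant $c$,*

$$\frac1{200}\sqrt{D_KT}\ \le\ \mathfrak R_K(T)\ \le\ cBH^2\log^{5/2}(2HT)\sqrt{D_KT}.$$

The proof is in Appendix D. If $\chi=\operatorname{tr}U$, orthogonality of characters gives

$$\sqrt{D_G}=\mathbb E_g\chi(g),\qquad \sqrt{D_{\{e\}}}=\big(\mathbb E_g\chi(g)^2\big)^{1/2}\ge\frac d{\sqrt{|G|}}.$$

Thus dropping invariance of the reward replaces the mean of the character by its root mean square. The last inequality keeps only the term $g=e$, and it is an equality for multiples of the regular representation.

**Corollary 1.** *Fix $H,B\ge2$ and let $T\ge d^2$. If $U$ consists of at least two copies of the regular representation, the minimax regret is as follows.*

| What $G$ is known to preserve | Minimax regret |
|---|---|
| Nothing | $\tilde\Theta(d\sqrt T)$ |
| The dynamics | $\tilde\Theta\big(d\sqrt T/\sqrt{\lvert G\rvert}\big)$ |
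| The dynamics and the reward | $\tilde\Theta\big(d\sqrt T/\lvert G\rvert\big)$ |

**Matérn Kernels.** Let $G\le O(d)$ be finite, and let $\mathcal X$ be a nonempty $G$-stable subset of the unit ball of $\mathbb R^d$. Let $\kappa$ be the normalized isotropic Matérn kernel with smoothness $\nu>0$. Consider the kernels $k(z,z')=\kappa(x(z),x(z'))$, where $x:\mathcal Z\to\mathcal X$ is a known equivariant map. Define $\mathfrak R_K(T)$ as before, with $x$ in place of $\phi$.

**Theorem 3 (Matérn kernels).** *There are constants $c$ and $B_0$, depending only on $d$, $\nu$ and the length scale, with the following properties.*

*(a) Under Assumption 1, for arbitrary rewards, Algorithm 1 with the predictor of Appendix E satisfies, with probability at least $1-\delta$,*

$$\mathcal R(T)\le cBH^2\log^{5/2}(2HT/\delta)\sqrt{T\,\Gamma_{k_G}(T)}.$$

*(b) If $H\ge2$ and $B\ge B_0$, then for all $T\ge2$,*

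$$\mathfrak R_G(T)\le\mathfrak R_{\{e\}}(T)\le cBH^2\log^{5/2}(2HT)\big(\mathfrak R_G(T)+\sqrt T\big).$$

The proof is in Appendix E. By (a), every estimate of $\Gamma_{k_G}$, such as the $1/|G|$ reduction of Brown et al. (2024), yields a regret bound for tasks that have no symmetry.

**Remarks.** The two answers can be understood as follows. A value function splits over the irreducible representations into components of size $a_\rho$, with $\sum a_\rho^2=\|V\|^2$. For linear features, component $\rho$ behaves like an $m_\rho$-dimensional bandit with payoffs scaled by $a_\rho$. The total regret is about $\sqrt T\sum a_\rho m_\rho$, and the worst reward takes $a_\rho\propto m_\rho$.

For Matérn kernels, prediction is local. A transition observed in one small ball supplies a sample to every image of that ball. Each prediction uses only one image, so the correlation between images does no harm.

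## 5 EXAMPLES

**A Sign Flip.** Let $G=\{\pm1\}$ fix one feature and negate the other $d-1$. Every invariant function in $\mathcal H_k$ is then constant, so for invariant rewards it is optimal to maximize the immediate reward. This is the degenerate case $D_G=1$. For arbitrary rewards $D_{\{e\}}=1+(d-1)^2$, and the regret is of order $d\sqrt T$. Hence Theorem 3(a) cannot hold for all kernels.

**Exchangeable Agents.** Let $S_n$, with $n\ge4$, permute the monomials of degree at most two in $n$ variables. The multiplicities are $4,3,1$ (Tahmasebi and Weber, 2026). So $D_G=16$ and $D_{\{e\}}=26$, whereas $d^2\sim n^4/4$. At fixed $B$, the bound of Theorem 1 does not grow with $n$, even if every agent has a different task.

**The Square.** Let $U$ be $m$ copies of the regular representation of the symmetry group of the square. A goal in one corner leaves only a diagonal reflection, and then $D_K=6m^2$. Using only the symmetry shared by the reward and the dynamics would give $16m^2$.

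### 5.1 Limitations

Assumption 1 bounds the transition densities, so it excludes deterministic dynamics on large state spaces. We have not optimized the dependence on $H$ and $B$, or the computational cost. The lower bound of Theorem 2 uses exponentially many actions, as the classical $d\sqrt T$ bound does.

Theorem 3(b) compares worst cases over the map $x$. For the identity map on a cube with Lebesgue reference measure and smooth rewards, Hu and Simchi-Levi (2026) obtain a smaller exponent of $T$ than the information gain gives. We do not show that this refinement combines with the gain from symmetry.

Rewards are assumed known. Unknown linear rewards observed without noise cost only an additional $Hd$. To see this, replace $r_h(z)$ by $1$ until $\phi(z)$ lies in the span of the $K$-translates of earlier step-$h$ features. This preserves optimism and $K$-invariance, and it affects the visited pair at most $d$ times for each $h$.

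## 6 CONCLUSION

Symmetric dynamics reduce regret even when the task has no symmetry. For linear features the minimax regret is determined by the sum of squared multiplicities, and for Matérn kernels the invariant information gain still applies. A natural next question is whether the multiplicity formula persists without bounded transition densities.

## A Two Auxiliary Lemmas

Property (P2) needs confidence widths that depend only on second moments. The first lemma obtains them by combining truncation, as in heavy-tailed bandits (Shao et al., 2018), with the supermartingale of Pinelis (1994).

**Lemma 1.** *Let $Y_1,\dots,Y_T$ be random elements of a separable Hilbert space, adapted to $(\mathcal F_n)$. Let $\|\cdot\|_1\ge\|\cdot\|_2\ge\cdots$ be Hilbert norms, with $\|\cdot\|_n$ measurable with respect to $\mathcal F_{n-1}$. Suppose $\sum_n\mathbb E_{n-1}\|Y_n\|_n^2\le v$ for a constant $v$. For $L>0$, put $\tilde Y_n=Y_n\mathbf 1\{\|Y_n\|_n^2\le v/L\}$. Then, with probability at least $1-2e^{-L}$,*

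$$\Big\|\sum_{i\le n}(\tilde Y_i-\mathbb E_{i-1}Y_i)\Big\|_n\le4\sqrt{vL}\qquad\text{for all }n\le T.$$

*Proof.* The case $v=0$ is trivial. Put $a=\sqrt{v/L}$. For $i\le n$ we have $\|\mathbb E_{i-1}(Y_i-\tilde Y_i)\|_n\le\mathbb E_{i-1}\|Y_i\|_i^2/a$. The total truncation bias is therefore at most $\sqrt{vL}$.

Let $\xi_i=(\tilde Y_i-\mathbb E_{i-1}\tilde Y_i)/(2a)$ and $S_n=\sum_{i\le n}\xi_i$. Then $\|\xi_i\|_i\le1$ and $\sum_i\mathbb E_{i-1}\|\xi_i\|_i^2\le L/4$.

In a Hilbert space, the Hessian of $x\mapsto\cosh\|x\|$ is at most $\cosh\|x\|$ times the identity. Also $\cosh(u+1)\le e\cosh u$. Taylor's formula and monotonicity of the norms give

$$\mathbb E_{n-1}\cosh\|S_n\|_n\le\big(1+2\mathbb E_{n-1}\|\xi_n\|_n^2\big)\cosh\|S_{n-1}\|_{n-1}.$$

Hence $\cosh\|S_n\|_n\exp(-2\sum_{i\le n}\mathbb E_{i-1}\|\xi_i\|_i^2)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $e^L/2$ with probability at least $1-2e^{-L}$. On that event $\|S_n\|_n\le3L/2$, so $2a\|S_n\|_n\le3\sqrt{vL}$. Adding the bias proves the lemma. ∎

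The second lemma is the elliptical potential lemma (Abbasi-Yadkori et al., 2011) in matrix form.

**Lemma 2.** *Let $\Phi_1,\dots,\Phi_T$ be matrices with finitely many rows, $m\le\infty$ columns and Frobenius norm at most $1$. Put $A_n=I+\sum_{i\le n}\Phi_i^*\Phi_i$ and $\Gamma=\log\det(I+[\Phi_i\Phi_j^*]_{i,j})$. Then*

$$\sum_n\operatorname{tr}(\Phi_nA_n^{-1}\Phi_n^*)\le\Gamma,\qquad\sum_n\operatorname{tr}(\Phi_nA_{n-1}^{-1}\Phi_n^*)\le2\Gamma,\qquad\Gamma\le m\log(1+T).$$

*Proof.* The matrix $W_n=\Phi_nA_{n-1}^{-1}\Phi_n^*$ has eigenvalues in $[0,1]$, and $\Phi_nA_n^{-1}\Phi_n^*=W_n(I+W_n)^{-1}$. Moreover $\sum_n\log\det(I+W_n)=\log\det A_T=\Gamma$. The first two claims follow from $u/(1+u)\le\log(1+u)$ and $u\le2\log(1+u)$ on $[0,1]$. The third follows from $A_T\preceq(1+T)I$. ∎

Whenever we apply Lemma 1, $\mathcal F_{n-1}$ contains the whole history up to and including the choice of $z_n$.

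## B Proof of Proposition 1

By induction, all the functions $Q_h^t$, $V_h^t$ and $\Delta_h^t$ are $K$-invariant, so every target is admissible. By construction, $0\le V_h^t\le V_h^{t-1}\le H$. At most $HT$ predictors are started, so (P1) holds for all of them with probability at least $1-\delta/2$. We work on this event.

**Optimism.** Telescoping gives $V_{h+1}^t=H-h-\sum_{j\in J(t)}\Delta_{h+1}^j$. With $W_h^t=\sum_{j\in J(t)}b_h^{j,t}$, we obtain

$$0\le\bar Q_h^t-r_h-P_hV_{h+1}^t\le2W_h^t.\tag{1}$$

Induction on $t$, and backward induction on $h$, now give $Q_h^t\ge Q_h^\star$. Since $\bar Q_h^t\ge0$, we also have $Q_h^t\le\bar Q_h^t$.

**Decomposition.** Put $E_h^t=V_h^t-V_h^{\pi^t}$. By (1) and greediness,

$$E_h^t(s_h^t)\le2W_h^t(z_h^t)+E_{h+1}^t(s_{h+1}^t)+\big[P_hE_{h+1}^t(z_h^t)-E_{h+1}^t(s_{h+1}^t)\big].$$

The brackets are martingale differences bounded by $2H$. By Azuma's inequality, their sum is at most $3\sqrt{H^3T\log(2/\delta)}$ with probability at least $1-\delta/2$. Optimism gives $\mathcal R(T)\le\sum_tE_1^t(s_1^t)$, so it remains to sum the widths.

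**Widths.** Fix $h$. The predictor started in episode $j$ is used only in its first $\ell(j)$ episodes. By (P2) and Cauchy–Schwarz,

$$\sum_tW_h^t(z_h^t)\le\sum_{j\le T}\sqrt{\ell(j)C}\,\|\Delta_{h+1}^j\|.$$

Fix a power of two $\ell$. At most $T/\ell$ indices have $\ell(j)=\ell$, and their intervals $(j-\ell,j]$ are disjoint. The corresponding increments are nonnegative and sum pointwise to at most $H$, so their squared norms sum to at most $H^2$. These indices therefore contribute at most

$$\sqrt{\ell C}\,\sqrt{T/\ell}\;H=H\sqrt{CT}.$$

There are at most $\log_2(2T)$ values of $\ell$ and $H$ values of $h$. ∎

## C Proof of Theorem 1

We construct a predictor of cost $64B^2L\sum_{\rho\in\widehat G_K}\Gamma_\rho(1+\Gamma_\rho)$. The theorem then follows from Proposition 1. We drop the index $h$.

**Step 1: decomposing the RKHS.** Identify the complexification of $\mathcal H_k$ with the orthogonal sum, over $\rho$, of the spaces of $d_\rho\times m_\rho$ matrices with the Frobenius inner product. On block $\rho$, the element $g$ acts by left multiplication by $\rho(g)$. For any elements $X$ and $M$, Schur orthogonality gives

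$$\mathbb E_g\big[\langle X,gM\rangle\rho(g)\big]=X_\rho M_\rho^*/d_\rho.\tag{2}$$

Let $X(z)=k(\cdot,z)$ and $M(s)=p(s|\cdot)$. Then $X(gz)=gX(z)$, $M(gs)=gM(s)$ and $p(s|z)=\langle X(z),M(s)\rangle$.

Put $\Phi_\rho(z)=X_\rho(z)/\sqrt{d_\rho}$, whose Frobenius norm is at most $1$. By (2), $k_\rho(z,z')=\Phi_\rho(z)\Phi_\rho(z')^*$. Lemma 2 gives $\Gamma_\rho\le m_\rho\log(1+T)$.

**Step 2: decomposing the target.** Define

$$f_\rho(s)=\mathbb E_g\big[f(g^{-1}s)\rho(g)\big],\qquad a_\rho^2=d_\rho\int\|f_\rho\|_F^2\,d\omega.$$

Fourier inversion and Plancherel's identity on $G$ give

$$f=\sum_\rho d_\rho\operatorname{tr}f_\rho,\qquad\sum_\rho a_\rho^2=\|f\|^2.\tag{3}$$

We have $f_\rho(gs)=\rho(g)f_\rho(s)$. Since $\omega$ is invariant, $\int f_\rho f_\rho^*\,d\omega$ commutes with $\rho$, and by Schur's lemma it equals $(a_\rho^2/d_\rho^2)I$. As $p\le B$,

$$\mathbb E\big[f_\rho(s')f_\rho(s')^*\,\big|\,z\big]\preceq\frac{Ba_\rho^2}{d_\rho^2}I.\tag{4}$$

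This inequality controls the correlation among the $|G|$ copies of a transition.

Next, substitute $gs$ for $s$ in the integral defining $Pf_\rho$, average over $g$, and use (2):

$$Pf_\rho(z)=\int\mathbb E_g\big[p(gs|z)\rho(g)\big]f_\rho(s)\,d\omega(s)=\Phi_\rho(z)\Theta_\rho,\qquad\Theta_\rho=d_\rho^{-1/2}\int M_\rho^*f_\rho\,d\omega.$$

Cauchy–Schwarz gives $\|\Theta_\rho\|_F\le Ba_\rho/d_\rho$.

Since $f$ is $K$-invariant, $f_\rho\,\rho(u)=f_\rho$ for all $u\in K$. Averaging over $u$ shows that $f_\rho=0$ if $\rho$ has no nonzero $K$-fixed vector. Also $Pf_\rho=0$ if $m_\rho=0$. By (3),

$$Pf(z)=\sum_{\rho\in\widehat G_K}d_\rho\operatorname{tr}\big(\Phi_\rho(z)\Theta_\rho\big).\tag{5}$$

**Step 3: one regression for each representation.** Fix $\rho\in\widehat G_K$ and put

$$A_n=I+\sum_{i\le n}\Phi_\rho(z_i)^*\Phi_\rho(z_i),\qquad\sigma_{\rho,n}(z)=\|\Phi_\rho(z)A_n^{-1/2}\|_F,$$

$$Y_n=\Phi_\rho(z_n)^*f_\rho(s_n'),\qquad\|Y\|_n=\|A_n^{-1/2}Y\|_F.$$

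By (4) and Lemma 2,

$$\sum_n\mathbb E_{n-1}\|Y_n\|_n^2\le\frac{Ba_\rho^2}{d_\rho^2}\sum_n\sigma_{\rho,n}(z_n)^2\le v:=\frac{Ba_\rho^2\Gamma_\rho}{d_\rho^2}.$$

The learner knows $v$. Truncate as in Lemma 1 and set $\hat\Theta_{\rho,n}=A_n^{-1}\sum_{i\le n}\tilde Y_i$. Since $\mathbb E_{i-1}Y_i=\Phi_\rho(z_i)^*\Phi_\rho(z_i)\Theta_\rho$,

$$A_n(\hat\Theta_{\rho,n}-\Theta_\rho)=\sum_{i\le n}(\tilde Y_i-\mathbb E_{i-1}Y_i)-\Theta_\rho.$$

By Lemma 1, with probability at least $1-2e^{-L}$, for all $n$,

$$\big\|A_n^{1/2}(\hat\Theta_{\rho,n}-\Theta_\rho)\big\|_F\le\frac{a_\rho\beta_\rho}{d_\rho},\qquad\beta_\rho=B+4\sqrt{BL\Gamma_\rho}.\tag{6}$$

**Step 4: the predictor.** Output

$$\hat P_n(z)=\operatorname{Re}\sum_{\rho\in\widehat G_K}d_\rho\operatorname{tr}\big(\Phi_\rho(z)\hat\Theta_{\rho,n}\big),\qquad b_n(z)=\sum_{\rho\in\widehat G_K}a_\rho\beta_\rho\,\sigma_{\rho,n}(z).$$

The width is $G$-invariant. The prediction is $K$-invariant, because $\Phi_\rho(uz)=\rho(u)\Phi_\rho(z)$ and $\hat\Theta_{\rho,n}\rho(u)=\hat\Theta_{\rho,n}$ for $u\in K$.

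Property (P1) follows from (5), (6), Cauchy–Schwarz and a union bound, since $2|\widehat G_K|e^{-L}=\delta/(2HT)$. The dimensions $d_\rho$ cancel in this step.

For (P2), use Cauchy–Schwarz over $\rho$, then (3) and Lemma 2:

$$\sum_nb_{n-1}(z_n)^2\le\|f\|^2\sum_{\rho\in\widehat G_K}\beta_\rho^2\sum_n\sigma_{\rho,n-1}(z_n)^2\le2\|f\|^2\sum_{\rho\in\widehat G_K}\beta_\rho^2\Gamma_\rho.$$

Finally, $\beta_\rho^2\le32B^2L(1+\Gamma_\rho)$. ∎

## D Proof of Theorem 2

**Upper bound.** The RKHS is isomorphic to the subrepresentation of $U$ spanned by the features. Hence $\Gamma_\rho\le m_\rho\log(1+T)$ and $|\widehat G_K|\le d\le T$. Apply Theorem 1 with $\delta=1/T$. The failure event contributes at most $H$ to the expectation.

For the lower bound, we run one hypercube bandit (Lattimore and Szepesvári, 2020, Chapter 24) in each representation and couple them through a single bounded reward.

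**Real representations.** Write $U=\mathbf 1\oplus\bigoplus_\tau\tau^{\oplus n_\tau}$, where the $\tau$ are distinct real irreducible orthogonal representations of dimensions $d_\tau$, one of which may be trivial. From now on, $\tau$ ranges over those with $n_\tau\ge1$ that have a $K$-fixed unit vector $u_\tau$.

Put $n=\sum n_\tau$ and $D'=\sum n_\tau^2$. The complexification of a real irreducible representation has the form $\rho$, $\rho\oplus\bar\rho$ or $\rho\oplus\rho$, and distinct ones share no constituent. Hence $D_K\le1+4D'$. Since $D_K\ge2$, this gives $D'\ge D_K/8$.

**States and reward.** A state is a tuple $\xi=(\xi_\tau)$, with $\xi_\tau$ on the sphere of radius $\sqrt{d_\tau}$ in $\mathbb R^{d_\tau}$. The group acts on $\xi_\tau$ through $\tau$, and $\omega$ is the uniform product measure.

Under $\omega$, the variables $\eta_\tau=\langle u_\tau,\xi_\tau\rangle$ are independent and symmetric, with $\mathbb E\eta_\tau^2=1$ and $\mathbb E\eta_\tau^4\le3$. Put $a_\tau=n_\tau/\sqrt{D'}$ and

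$$r_2(\xi)=\tfrac12+\tfrac12\sin\Big(\sum_\tau a_\tau\eta_\tau\Big).$$

This reward is $K$-invariant. All other rewards are zero. By symmetry and independence, $\int r_2\,d\omega=1/2$ and $\int r_2\,\xi_\tau\,d\omega=c_\tau u_\tau$, where

$$c_\tau=\tfrac12\,\mathbb E\big[\eta_\tau\sin(a_\tau\eta_\tau)\big]\;\mathbb E\cos\Big(\sum_{\tau'\ne\tau}a_{\tau'}\eta_{\tau'}\Big)\ge\tfrac12\Big(a_\tau-\tfrac{a_\tau^3}2\Big)\cdot\tfrac12\ge\frac{a_\tau}8.$$

Here we used $y\sin(ay)\ge ay^2-a^3y^4/6$ and $\cos y\ge1-y^2/2$.

**Actions and transitions.** Let $\mathcal A=G\times\prod_\tau\{\pm1\}^{n_\tau}$, with $G$ acting by left multiplication on the first factor. Put $\varepsilon=1/(4\sqrt T)\le1/(4d)$. For $\theta\in\prod_\tau\{\pm\varepsilon\}^{n_\tau}$, define

$$p_1\big(\xi\,\big|\,s,(g,y)\big)=1+\sum_\tau\langle\theta_\tau,y_\tau\rangle\langle\tau(g)u_\tau,\xi_\tau\rangle,$$

and let $p_h=1$ for $h\ge2$. The sum has $\omega$-mean zero and absolute value at most $\varepsilon d\le1/4$. So $p_1$ is a density, and it is equivariant.

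It equals $\langle\phi,\mu(\xi)\rangle$ for

$$\phi=\frac1{\sqrt2}\Big(1,\ n^{-1/2}\big(\tau(g)u_\tau\otimes y_\tau\big)_\tau\Big),\qquad\mu(\xi)=\sqrt2\Big(1,\ n^{1/2}\big(\xi_\tau\otimes\theta_\tau\big)_\tau\Big),$$

with zeros in the unused blocks of $U$. The map $\phi$ is $U$-equivariant, $|\phi|=1$, and $|\mu|^2\le2+2d^2\varepsilon^2<4$. Thus Assumption 1 holds with $B=2$.

**Regret.** For the first action $(g,y)$ of an episode, put $\hat y_{\tau i}=\langle\tau(g)u_\tau,u_\tau\rangle y_{\tau i}\in[-1,1]$. Its value is $\frac12+\sum_{\tau,i}c_\tau\theta_{\tau i}\hat y_{\tau i}$, which is maximized by $(e,\operatorname{sgn}\theta)$. The regret of the episode is therefore

$$\varepsilon\sum_{\tau,i}c_\tau\big(1-\operatorname{sgn}(\theta_{\tau i})\hat y_{\tau i}\big).$$

Flipping one coordinate of $\theta$ changes the density by $\pm2\varepsilon\langle\tau(g)u_\tau,\xi_\tau\rangle$. For every action, the $\chi^2$ divergence between the two transition laws, and hence their Kullback–Leibler divergence, is at most $8\varepsilon^2$.

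By the chain rule, the divergence between the laws of the whole history is at most $8T\varepsilon^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\theta$, this gives $\mathbb E[\operatorname{sgn}(\theta_{\tau i})\hat y_{\tau i}]\le1/2$ in every episode. Consequently every algorithm has

$$\mathbb E\,\mathcal R(T)\ge\frac{T\varepsilon}2\sum_\tau c_\tau n_\tau\ge\frac{\sqrt{D'T}}{64}\ge\frac{\sqrt{D_KT}}{200}.\qquad∎$$

## E Proof of Theorem 3

Constants implied by $\lesssim$ and $\asymp$ depend only on $d$, $\nu$ and the length scale. Put $\alpha=\nu+d/2$.

Let $|F|_\Omega$ be the Sobolev seminorm of order $\alpha$ on $\Omega$. Its square is $\int_\Omega|D^\alpha F|^2$ when $\alpha$ is an integer, and otherwise

$$\iint_{\Omega\times\Omega}\frac{|D^mF(y)-D^mF(y')|^2}{|y-y'|^{d+2(\alpha-m)}}\,dy\,dy',\qquad m=\lfloor\alpha\rfloor.$$

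We use Euclidean norms on derivative tensors, so that $|F\circ g|_\Omega=|F|_{g\Omega}$. We need two standard facts.

- **(S1)** The RKHS $\mathcal H_\kappa$ on $\mathbb R^d$ is the Sobolev space $W^{\alpha,2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2005, Chapter 10).
- **(S2)** On a ball $\Omega$ of radius $w$, every $F\in\mathcal H_\kappa$ is uniformly within $O(w^\nu|F|_\Omega)$ of a polynomial of degree less than $\alpha$. This is the Bramble–Hilbert lemma (Dupont and Scott, 1980) combined with Sobolev embedding on the unit ball, and then rescaled.

**Step 1: a cover adapted to the group.** Let $q(x,w)$ be the fraction of $g\in G$ with $|gx-x|\le w$. If $gx$ and $g_0x$ lie in a set of diameter $w$, then $|g_0^{-1}gx-x|\le w$. A ball of radius $2w$ is covered by $9^d$ such sets, so

$$\mathbb E_g\mathbf 1\{|gx-y|\le2w\}\le9^dq(x,w)\qquad\text{for all }y\in\mathbb R^d.\tag{7}$$

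Fix $\epsilon\in(0,1]$. For $x\in\mathcal X$, let $w(x)$ be the largest $w\in\{2,1,\frac12,\dots\}$ with $w^{2\nu}q(x,w)\le\epsilon^2$. Since $q(x,2)=1$, we have $\epsilon^{1/\nu}/2\le w(x)\le1$. Maximality and (7) give

$$w(x)^{2\nu}q(x,w(x))\asymp\epsilon^2.\tag{8}$$

Choose centers $x_1,x_2,\dots\in\mathcal X$ greedily. Each $x_j$ maximizes $w(\cdot)$ among the points at distance greater than $w(x_i)$ from the orbit $Gx_i$ for all $i<j$. The process stops after finitely many centers, say $N(\epsilon)$.

Write $w_i=w(x_i)$ and $q_i=q(x_i,w_i)$. Every point of $\mathcal X$ lies within $w_i$ of some orbit $Gx_i$. The $w_i$ are nonincreasing, so distinct orbits $Gx_i$ and $Gx_j$ are more than $\max(w_i,w_j)$ apart. Define

$$N^\star=\sup_{0<\epsilon\le1}\min\{N(\epsilon),T\epsilon^2\}\in[1,T].$$

**Step 2: a predictor for arbitrary targets.** We show that, for every reward, with probability at least $1-\delta$,

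$$\mathcal R(T)\lesssim BH^2\log^{5/2}(2HT/\delta)\sqrt{TN^\star}.\tag{9}$$

If $2N^\star>T$, this follows from $\mathcal R(T)\le HT$. Otherwise take $\epsilon^2=2N^\star/T$, which forces $N(\epsilon)\le N^\star$.

*Local coordinates.* Choose $G_i\subset G$ so that the points $gx_i$, for $g\in G_i$, form a maximal $w_i$-separated subset of $Gx_i$. All these points, over all $i$, are $\epsilon^{1/\nu}/2$-separated. Hence $\sum_i|G_i|\lesssim T^{d/(2\nu)}$.

Let $\Omega_i$ be the closed ball of radius $2w_i$ about $x_i$. For each $z$, fix measurably an index $i_z$, an element $g_z\in G_{i_z}$ and a point $y_z\in\Omega_{i_z}$ with $x(z)=g_zy_z$.

Let $\mu(s)\in\mathcal H_\kappa$ be the function of least norm with $\mu(s)\circ x=p_h(s|\cdot)$. Its norm is at most $B$, and uniqueness gives $\mu(gs)=\mu(s)\circ g^{-1}$. For a target $f$, put

$$F_g=\int f(gs)\mu(s)\,d\omega(s).$$

Then $|F_g|\le B\|f\|$ everywhere, and $F_g(x(z))=P_hf(gz)$. Consequently

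$$P_hf(z)=F_{g_z}(y_z),\qquad\mathbb E\big[f(gg_z^{-1}s')\,\big|\,z\big]=F_g(y_z),\qquad\mathbb E\big[f(gg_z^{-1}s')^2\,\big|\,z\big]\le B\|f\|^2.\tag{10}$$

*Bias.* Although $F_g$ need not be invariant, the Sobolev energy of $\mu$ is spread evenly over each orbit of balls. Cauchy–Schwarz, equivariance of $\mu$, (7) and (S1) give

$$|F_g|_{\Omega_i}^2\le\|f\|^2\int|\mu(s)|_{\Omega_i}^2\,d\omega=\|f\|^2\int\mathbb E_{g'}|\mu(s)|_{g'\Omega_i}^2\,d\omega\lesssim q_iB^2\|f\|^2.$$

Let $\psi_i(y)$ list the monomials of degree less than $\alpha$ in $(y-x_i)/(2w_i)$, scaled by a constant so that $|\psi_i|\le1$ on $\Omega_i$. By (S2) and (8), there is a vector $\theta_{i,g}$ with

$$\sup_{\Omega_i}|F_g-\psi_i^\top\theta_{i,g}|\lesssim\epsilon B\|f\|.\tag{11}$$

This polynomial is $O(B\|f\|)$ on $\Omega_i$. Equivalence of norms on polynomials gives $|\theta_{i,g}|\lesssim B\|f\|$.

*Regression.* For each $i$, let $A_i=I+\sum\psi_i(y_z)\psi_i(y_z)^\top$, summed over the $n_i$ inputs read so far with $i_z=i$. For $g\in G_i$, put

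$$Y_n=\mathbf 1\{i_{z_n}=i\}\,\psi_i(y_{z_n})\,f(gg_{z_n}^{-1}s_n').$$

By (10) and Lemma 2, Lemma 1 applies with the norms $|A_i^{-1/2}\cdot|$ and $v\asymp B\|f\|^2\log(1+T)$. We take $L\asymp\log(2HT/\delta)$, large enough for a union bound over all pairs $(i,g)$. Set $\hat\theta_{i,g}=A_i^{-1}\sum\tilde Y_n$.

Relative to Step 3 of Appendix C, the error has one additional term $\sum\psi_i(y_{z_n})e_n$, where the $e_n$ are the residuals in (11). Its $A_i^{-1}$-norm is at most $(\sum e_n^2)^{1/2}\lesssim\epsilon B\|f\|\sqrt{n_i}$.

Thus, with $i=i_z$, the prediction $\psi_i(y_z)^\top\hat\theta_{i,g_z}$ satisfies (P1) with a width

$$b(z)\asymp B\|f\|\Big[\big(L+\epsilon\sqrt{n_i}\big)\big|A_i^{-1/2}\psi_i(y_z)\big|+\epsilon\Big].$$

Apply Lemma 2 for each $i$, and use $\sum_in_i\le T$. This gives (P2) with

$$C\lesssim B^2L^3\big(N(\epsilon)+T\epsilon^2\big)\le3B^2L^3N^\star.$$

Proposition 1 with $K=\{e\}$ proves (9).

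**Step 3: invariant bumps.** The remaining steps adapt the bump constructions of Scarlett et al. (2017) and Brown et al. (2024). Let $\epsilon\in(0,1]$ be arbitrary.

Let $\zeta\ge0$ be smooth and radial, supported in the unit ball, and equal to $1$ on the ball of radius $1/2$. The function $Z_i(y)=\mathbb E_g\zeta((y-gx_i)/w_i)$ is invariant and vanishes at $x_j$ for $j\ne i$. By (7), $Z_i(x_i)\ge q(x_i,w_i/2)\gtrsim q_i$.

At any $y$, only a fraction $O(q_i)$ of the averaged terms is nonzero. Cauchy–Schwarz therefore gives $\|Z_i\|_{W^{m,2}}^2\lesssim q_iw_i^{d-2m}$ for $m=0$ and $m=\lceil\alpha\rceil$. Interpolation and (S1) give $\|Z_i\|_{\mathcal H_\kappa}^2\lesssim q_iw_i^{-2\nu}$.

By (8), the invariant functions $\Psi_i=Z_i/Z_i(x_i)$ satisfy, for a constant $c_1\ge1$,

$$\Psi_i(x_j)=\mathbf 1\{i=j\},\qquad\|\Psi_i\|_{\mathcal H_\kappa}\le c_1/\epsilon.\tag{12}$$

**Step 4: proof of (a).** Take $\mathcal X=x(\mathcal Z)$. Let $N'=\min\{N(\epsilon),T\}$, and let $\mathbf K$ be the Gram matrix of the invariant kernel $\kappa_G$ at $x_1,\dots,x_{N'}$.

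If a vector $a$ has $a_i=1$, pairing $\sum_ja_j\kappa_G(\cdot,x_j)$ with $\Psi_i$ shows that $a^\top\mathbf Ka\ge\epsilon^2/c_1^2$. Hence every pivot of $I+n\mathbf K$ in Gaussian elimination is at least $1+n\epsilon^2/c_1^2$.

Observing each center $n=\lfloor T/N'\rfloor\ge T/(2N')$ times gives

$$\Gamma_{k_G}(T)\ge\log\det(I+n\mathbf K)\ge N'\log\Big(1+\frac{T\epsilon^2}{2c_1^2N'}\Big)\gtrsim\min\{N(\epsilon),T\epsilon^2\}.$$

So $N^\star\lesssim\Gamma_{k_G}(T)$, and (a) follows from (9).

**Step 5: proof of (b).** The first inequality holds because invariant rewards are a subclass of all rewards. By (9) with $\delta=1/T$, it remains to show that $\sqrt{TN^\star}\lesssim\mathfrak R_G(T)+\sqrt T$.

Choose $\epsilon$ with $M:=\min\{N(\epsilon),T\epsilon^2\}\ge N^\star/2$, and write $N=N(\epsilon)$. If $N=1$, then $N^\star\le2$ and we are done.

Otherwise let $\mathcal S=\{\pm1\}$, with the trivial action and uniform measure. Let $\mathcal A=\bigcup_iGx_i$ and $x(s,a)=a$. The only nonzero reward is the invariant function $r_2(s)=(1+s)/2$. With $\eta=\sqrt{M/T}/(4c_1)\le1/4$, model $i$ has

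$$p_1(s'|s,a)=1+\eta s'\Psi_i(a),\qquad p_h=1\ \text{ for }h\ge2.$$

By (12), Assumption 1 holds once $B\ge B_0$, where $B_0-1$ is the Matérn norm of the constant function $1$ on the unit ball.

Model $i$ is an $N$-armed Bernoulli bandit whose arms are the orbits. Arm $i$ has mean $(1+\eta)/2$, and the others have mean $1/2$. Under the null model $\eta=0$, some arm $i$ is played at most $T/N\le T/2$ times in expectation.

The Kullback–Leibler divergence from the null model to that model $i$ is at most $T\eta^2/N\le1/16$. By Pinsker's inequality, arm $i$ is played at most $3T/4$ times in expectation under model $i$. Therefore

$$\mathfrak R_G(T)\ge\frac{\eta T}8\gtrsim\sqrt{TN^\star}.\qquad∎$$
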